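\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\fl}{\operatorname{fl}}
\newcommand{\RN}{\operatorname{RN}}
\newcommand{\rD}{r_{\mathrm{D}}}
\newcommand{\rH}{r_{\mathrm{H}}}
\newcommand{\reduce}{\operatorname{reduce}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{The Weakest Guard for Scale Placement in Binary32 Microscaling Dot Products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Weakest Guard for Scale Placement}
\institute{}
\maketitle

\begin{abstract}
A dot product of two scaled blocks can multiply the scales into every
element, or into the finished sum.  Vinayakumar gave a sufficient condition
for these two programs to agree in binary32.  It covers MXFP4 elements,
power-of-two scales, and blocks short enough that no addition rounds, and a
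solver showed its upper endpoint to be sharp in 26 configurations.

We give a necessary and sufficient condition on the scales for bitwise
agreement on all blocks of finite elements.  It applies to every pair of
positive finite binary32 scales, to any two of the six microscaling (MX)
element formats, with INT8 taken symmetric, and to every binary reduction
tree with $2$ to $2^{48}$ leaves.  Both programs use the same tree and round
each operation to nearest even.  The condition consists of a one-lane test
and explicit bounds for underflow, precision, and overflow.  Its constants
come from one pass over the tree, without a solver.  For MXFP4 it shows that
the earlier endpoint is sharp for every tree to which it applies.  It also
settles two cases outside the earlier argument: MXFP8, whose sums round, and
scales with arbitrary significands, which arise when the two scale levels of
NVFP4 are merged into one binary32 value.
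\end{abstract}

\section{Introduction}
\label{sec:intro}

Microscaling formats cut the storage cost of a tensor by giving each block
of narrow elements a common scale~\cite{ocp}.  For two blocks with scales
$s_A,s_B$ and elements $a_i,b_i$, a compiler may emit the \emph{direct} form
or the \emph{hoisted} form of the dot product:
\[
  \sum_{i=1}^k (s_Aa_i)(s_Bb_i)
  \qquad\text{or}\qquad
  (s_As_B)\sum_{i=1}^k a_ib_i .
\]
To exchange them without changing a binary32 result, it has to know the
scale pairs for which they agree on all elements.

Vinayakumar~\cite{source} posed this question and gave a sufficient
condition for MXFP4, which has E2M1 elements and power-of-two scales.  Let
$m$ be the number of leaves under the larger child of the root of the
reduction tree, and let $s_As_B=2^t$.  The safe-band
theorem~\cite[Theorem~2]{source} states that, for $k\ge2$ and
$144k\le2^{24}$, the forms agree whenever
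\begin{equation}
  2^{-127}\le s_A,s_B\le2^{125},\qquad
  -147\le t\le129-\lfloor\log_2(144m)\rfloor .
  \label{eq:old}
\end{equation}
Whether the upper endpoint is sharp for every tree was left open.  The proof
rests on all finite partial sums being exact, and for that reason the paper
excludes MXFP8 elements and the binary32 tensor scale of NVFP4.

General scales bring a failure that has nothing to do with the exponent
range.  Take sixteen E2M1 lanes, $s_A=8287\cdot2^{-13}\approx1.01$, and
$s_B=1$.  Fill fourteen lanes with $(6,6)$ and the last two with $(1.5,1.5)$
and $(-6,6)$.  In units of $2^{-15}$, the first fifteen scaled products sum
to $16\,781\,175$.  This number needs 25 bits, so a left fold rounds it, and
the last lane exposes the error (Table~\ref{tab:example}).  Our theorem shows
that the example lies exactly on the boundary.  If $8287$ is replaced by any
smaller positive integer, no block separates the forms.  If it is replaced by
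any larger odd integer below $2^{24}$, some block does.

\begin{table}[t]
  \centering
  \caption{A 16-lane block with scales close to one.  Hoisting changes the
  last bit of the left fold.}
  \label{tab:example}
  \setlength{\tabcolsep}{6pt}
  \begin{tabular}{@{}lll@{}}
    \toprule
    Form & Tree & Result \\
    \midrule
    direct  & left fold & $15\,587\,848\cdot2^{-15}$ \\
    direct  & balanced  & $15\,587\,847\cdot2^{-15}$ \\
    hoisted & either    & $15\,587\,847\cdot2^{-15}$ \\
    \bottomrule
  \end{tabular}
\end{table}

Our approach lets the additions round.  We reduce agreement of the programs
to a test on one lane and an identity at each addition.  We then show that
the values available to an addition are dense enough to break this identity
whenever one of three explicit bounds fails.

Some terms are taken from~\cite{source}.  A \emph{lane} is a position $i$ in
the block, a \emph{guard} is a condition on the scales alone, and a
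\emph{witness} is a block on which the forms differ.  We call a scale pair
\emph{legal} if it has no witness.  The \emph{weakest} guard accepts the
legal pairs and no others.

Our contributions, all within the execution model of
Section~\ref{sec:problem}, are these.
\begin{itemize}
\item The weakest guard for all positive finite binary32 scales, all pairs
  of MX element formats, and all trees with $2\le k\le2^{48}$ leaves
  (Theorem~\ref{thm:main}).  Elements are finite and INT8 is symmetric.
\item A closed form for power-of-two scales (Corollary~\ref{cor:e8m0}).  It
  includes MXFP8 and mixed formats.  In the setting of~\cite{source}, it
  shows that \eqref{eq:old} is necessary for bitwise agreement on every
  tree.
\item The exact limit on the scale significand for NVFP4 with merged scales
  (Section~\ref{sec:nvfp4}), and the weakest guard for normal scales under
  flush-to-zero (Section~\ref{sec:ftz}).
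\end{itemize}

\section{The Rewrite and Its Weakest Guard}
\label{sec:problem}

\subsection{Formats}

The finite values of an MX element format~\cite{ocp} are the numbers
$\mu2^{-f_0}$, where the integer \emph{coefficient} $\mu$ has at most $d$
significant bits and $|\mu|\le\mu_{\max}$:
\begin{center}
\setlength{\tabcolsep}{6pt}
\begin{tabular}{@{}lcccccc@{}}
  \toprule
   & E2M1 & E2M3 & E3M2 & E4M3 & E5M2 & INT8 \\
  \midrule
  $f_0$        & 1  & 3  & 4   & 9 & 16 & 6 \\
  $d$          & 2  & 4  & 3   & 4 & 3  & 7 \\
  $\mu_{\max}$ & 12 & 60 & 448 & $7\cdot2^{15}$ & $7\cdot2^{29}$ & 127 \\
  \bottomrule
\end{tabular}
\end{center}
Elements range over these values, with both signs of zero in the
floating-point formats.  We omit the INT8 value $-2$ and the infinities and
NaNs of MXFP8.

The operands may use different formats, with values $f_A$ and $f_B$ of
$f_0$.  Put $f=f_A+f_B$.  Then $a_ib_i=n_i2^{-f}$, where $n_i$ lies in the
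\emph{product alphabet} $\cN$, the set of products of one coefficient from
each format.  Let $C=\max\cN$, and let $O_j$ be the largest odd sum of $j$
nonnegative members of $\cN$, repetitions allowed.  For two E2M1 operands,
$C=144$ and $O_j=144j-135$.

The scales $s_A,s_B$ are any positive finite binary32 numbers.  The E8M0
scales of MX are the special case $2^{e-127}$, with code $0\le e\le254$.

\subsection{Binary32 arithmetic}

We write $\fl$ for binary32 rounding to nearest even with gradual
underflow~\cite{ieee}, and $\oplus$ for binary32 addition.  A number is
\emph{short} if it has at most 24 significant bits, whatever its exponent.
The map $\RN$ rounds to the nearest short number, with ties to even.  It is
monotone, and it commutes with negation and with multiplication by powers of
two.  The \emph{odd part} of a nonzero integer is its largest odd divisor,
and that of $0$ is $0$.  An integer is short exactly when its odd part is
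below $2^{24}$.

\subsection{The two programs}

Fix a binary tree $\rho$ whose leaves are the $k$ lanes, with
$2\le k\le2^{48}$, and let $\reduce_\rho$ apply $\oplus$ at each internal
node.  With $w=\fl(s_As_B)$, the programs of~\cite{source} are
\begin{align*}
  \rD&=\reduce_\rho(p_1,\dots,p_k),
     & p_i&=\fl\big(\fl(s_Aa_i)\cdot\fl(s_Bb_i)\big),\\
  \rH&=\fl\big(w\cdot\reduce_\rho(q_1,\dots,q_k)\big),
     & q_i&=\fl(a_ib_i).
\end{align*}
The limit on $k$ serves only to keep the unscaled sum finite.

\subsection{The equivalence relations}

The relation $\equiv$ is bitwise equality, with all NaNs identified.  The
relation $\simeq$ also identifies $+0$ and $-0$.  A scale pair is
\emph{$\equiv$-legal} if $\rD\equiv\rH$ for all choices of elements, and
\emph{$\simeq$-legal} is defined in the same way.  We determine both sets.

\subsection{The guard}
\label{sec:guard}

The tree enters through two numbers.  Let $k_v$ count the leaves under a
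node $v$.  The first number is $m$, the largest $k_v$ of a non-root node.
For the second, set $M_v=C$ at a leaf and $M_v=\RN(M_\ell+M_r)$ at a node
with children $\ell,r$, and define
\begin{equation}
  K_\rho=\max_{(v,v')}\ \min\big(M_v,\ 2^{25}M_{v'}-1\big),
  \label{eq:K}
\end{equation}
where $(v,v')$ runs over ordered pairs of siblings.  The second argument of
the minimum discounts an overflow that the sibling is too small to cancel.
At ordinary block lengths $K_\rho=Cm$ (L4 below).

Put $\lambda=w2^{-f}$.  The guard has four clauses.
\begin{description}
\item[G1, one lane.] $\fl(\fl(s_Aa)\cdot\fl(s_Bb))\simeq\fl(w\cdot ab)$ for
  all elements $a,b$.
\item[G2, underflow.] $\lambda$ is a nonzero finite binary32 number.  We
  then write $\lambda=u2^E$ with $u$ odd, so that $u<2^{24}$ and
  $-149\le E\le127$.
\item[G3, precision.] Either $u=1$ or $\max(O_2,\,uO_m)<2^{24}$.
\item[G4, overflow.] $\lambda K_\rho<2^{128}$.
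\end{description}
Clause G1 depends on neither $k$ nor $\rho$.  It forces $w$ to be finite,
since otherwise $a=b=0$ gives zero on the left and NaN on the right.  For
E8M0 and E4M3 scales it becomes a cap on each scale
(Proposition~\ref{prop:lane}).  The term $O_2$ in G3 matters only for $k=2$.

\section{An Integer Semantics with Rounding}
\label{sec:semantics}

\subsection{Raw values}

Define the \emph{raw value} of a node by $R_v=n_i$ at leaf $i$ and
$R_v=\RN(R_\ell+R_r)$ at an internal node.  This is the integer coefficient
of~\cite{source}, now allowed to round.  Let $V_v$ be the set of values of
$R_v$ over all blocks.  It is a symmetric set of short integers, and by
monotonicity its maximum is $M_v$.  Filling lanes with zeros shows that
$V_v$ contains $\cN$ and the set of every descendant of $v$.  It also
contains each sum of $k_v$ nonnegative members of $\cN$ that is at most
$2^{24}$, because no addition in such a sum rounds.

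\subsection{Five lemmas}

\begin{description}
\item[L1, the alphabet.]
  (a) $\cN$ contains $0,1,2,3,4$, and $2^f$, and half of each even member.
  All members have odd part below $2^{14}$.
  (b) For each member $n\ge3$ there are members $n',n''<n$ such that $n-n'$
  is even, $n'\ge n/3$, and $n''\ge2n/3$.
  (c) If $O_2>2^{24}$, then $\cN$ contains $2^{24}$ or $9\cdot2^{21}$.
\item[L2, odd sums.]
  (a) $O_j=(j-1)C+c$, where $c$ is the largest member that makes this number
  odd.
  (b) A sum of at most $j$ members has odd part at most $O_j$.
  (c) $O_j$ is nondecreasing, and $O_{2j}\le3O_j$ for $j\ge2$.
\item[L3, scaling.]
  For integers $z$ and $E\ge-149$, $\fl(z2^E)=\RN(z)2^E$ if this value has
  magnitude below $2^{128}$.  Otherwise $\fl(z2^E)$ is the infinity with the
  sign of $z$.
\item[L4, the tree constants.]
  (a) Node $v$ of the hoisted reduction holds the finite value $R_v2^{-f}$.
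  (b) $K_\rho\ge C$.  If $C,2C,\dots,mC$ are all short, then $K_\rho=Cm$.
  This happens if $m\le1024$, if $Cm\le2^{24}$, or if $O_m<2^{24}$.
\item[L5, density.]
  Let $\gamma$ be the power of two with $C/3\le\gamma<2C/3$.  Let $h$ be a
  power of two with $M_v<2^{24}h$, and let $z\in[0,M_v]$ be a multiple of
  $h$.  Then $V_v$ has a member in $[z,\,z+\max(\gamma,h)]$.
\end{description}

\paragraph{Proof of L1.}
Every format represents the value $1$, has the coefficients $0,\dots,4$, and
has $d\le7$.  Its coefficients are closed under halving of even members.
This gives (a).

For (b), write $n=\mu\mu'$ with positive coefficients and $\mu\ge3$, using
$4\cdot1$ for $n=4$.  If $4$ divides $\mu$, take $n'=n/2$.  Otherwise
$\mu-2$ is a coefficient of the same format, and we take $n'=(\mu-2)\mu'$.
The largest term of $2,3,4,6,8,12,\dots$ below $\mu$ is also a coefficient,
and it is at least $2\mu/3$.  Multiplying it by $\mu'$ gives $n''$.

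For (c), $2^{24}\in\cN$ if one format is E5M2, or if E4M3 is paired with
E4M3 or E3M2.  For E4M3 with INT8, $(3\cdot2^{16})\cdot96=9\cdot2^{21}$ is a
member.  Every other pair has $C\le60\cdot7\cdot2^{15}$, so
$O_2<C+2^{14}<2^{24}$.\qed

\paragraph{Proof of L2.}
If $jC$ is odd, (a) holds with $c=C$.  Otherwise an odd sum needs a term
whose parity differs from that of $C$.  The largest such sum uses the
largest such term once and $C$ elsewhere.  In both cases $O_j\ge(j-1)C$, so
$jC\le2O_j$ for $j\ge2$.

For $j=1$, (b) follows from closure under halving.  Let $j\ge2$.  An odd sum
has magnitude at most $O_j$, since taking absolute values of its terms
preserves parity.  An even sum has odd part at most $jC/2\le O_j$.  For (c),
monotonicity follows from $0\in\cN$.  An odd sum of $2j$ terms splits into
two sums of $j$ terms, one of them odd, so $O_{2j}\le O_j+jC\le3O_j$.\qed

\paragraph{Proof of L3.}
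For $|z|2^E\ge2^{-126}$, this is the IEEE definition of rounding and
overflow.  Below that magnitude, $|z|<2^{23}$ and $z2^E$ is a multiple of
$2^{-149}$, so neither side rounds.\qed

\paragraph{Proof of L4.}
We claim $M_v\le Ck_v^2$.  Name the children so that $k_r\le k_\ell$.  Since
$M_\ell$ is short, rounding $M_\ell+M_r$ moves it by at most $M_r$.  By
induction,
\[
  M_v\le M_\ell+2M_r\le C(k_\ell^2+2k_r^2)\le Ck_v^2 .
\]
All format pairs have $C2^{-f}<2^{32}$, so $M_v2^{-f}<2^{128}$.  Now (a)
follows from L3 with $E=-f$.

For (b), $K_\rho\ge C$ because every $M_v\ge C$.  If the listed multiples
are short, then $M_v=Ck_v$ at all non-root nodes.  Also $m\le2^{24}$, since
$(2^{24}+1)C$ is not short.  Each minimum in \eqref{eq:K} therefore equals
$M_v$, and $K_\rho=Cm$.  The stated cases follow from L1(a) and L2(b).\qed

\paragraph{Proof of L5.}
Put $g=\max(\gamma,h)$, and use induction on the tree, for all $h$ and $z$
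at once.  If $z+g\ge M_v$, the member $M_v$ suffices.  So assume $z+g<M_v$.
Then $z$ and $z+g$ are multiples of $h$ below $2^{24}h$, and both are short.

At a leaf, L1 shows that consecutive nonnegative members of $\cN$ differ by
at most $\max(1,C/3)\le\gamma$, which proves the claim.

At an internal node, name the children so that $M_r\le M_\ell$.  If
$z\le M_\ell$, apply the induction hypothesis to $\ell$.  Otherwise let $h'$
be the power of two with $2^{23}h'\le M_\ell<2^{24}h'$.  Then $h'\le h$ and
$M_\ell$ is a multiple of $h'$, so $z'=z-M_\ell$ is a positive multiple of
$h'$.  Moreover $z'\le M_r$, as otherwise $M_v\le\RN(z)=z$.  The hypothesis
for $r$, $h'$, and $z'$ gives $y\in V_r$ with $z'\le y\le z'+g$.  Hence
$M_\ell+y$ lies between the short numbers $z$ and $z+g$, and so does
$\RN(M_\ell+y)\in V_v$.\qed

\subsection{Locality}

\begin{theorem}[Local criterion]
\label{thm:local}
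In the model of Section~\ref{sec:problem}, a scale pair is $\simeq$-legal if
and only if G1 holds and
\begin{equation}
  \fl(\lambda X)\oplus\fl(\lambda Y)\simeq\fl\big(\lambda\RN(X+Y)\big)
  \label{eq:local}
\end{equation}
for all siblings $v,v'$ and all $X\in V_v$, $Y\in V_{v'}$.  In that case,
the direct form holds a value $D_v\simeq\fl(\lambda R_v)$ at every node $v$.
\end{theorem}

\begin{proof}
For finite $w$, L4(a) gives $\rH\simeq\fl(\lambda R_{\mathrm{root}})$.
Suppose G1 and \eqref{eq:local} hold.  Then $D_v\simeq\fl(\lambda R_v)$ at
the leaves by G1, and at the other nodes by induction.  At the root this is
legality.

Conversely, let the pair be $\simeq$-legal.  The all-zero block shows that
$w$ is finite.  Given a block and a node $v$, replace every lane outside $v$
by $(0,0)$.  Up to $\simeq$, the two forms then return $D_v$ and
$\fl(\lambda R_v)$, so these agree.  At a leaf this is G1.  Siblings have
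disjoint lanes, so any $X\in V_v$ and $Y\in V_{v'}$ occur together in some
block.  Agreement at $v$, at $v'$, and at their parent gives
\eqref{eq:local}.\qed
\end{proof}

\section{The Legal Scale Pairs}
\label{sec:main}

\begin{theorem}[Weakest guard]
\label{thm:main}
Let the elements range over the finite values of any two MX element formats,
with INT8 symmetric.  Let both forms use the same binary tree with
$2\le k\le2^{48}$ leaves, and separate binary32 operations with rounding to
nearest even and gradual underflow.  For positive finite binary32 scales:
\begin{enumerate}
\item the pair is $\equiv$-legal if and only if G1--G4 hold;
\item the only further $\simeq$-legal pairs are those that satisfy G1 and
  have $w=0$.  For these pairs both forms always return a zero.
\end{enumerate}
\end{theorem}

Section~\ref{sec:suff} shows that G1--G4 imply $\simeq$-legality.  Clause G1
is necessary by Theorem~\ref{thm:local}.
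Sections~\ref{sec:under}--\ref{sec:over} derive G2--G4 for a $\simeq$-legal
pair with $w\ne0$.  Section~\ref{sec:zeros} completes the proof by treating
signs of zero and the case $w=0$.

\subsection{Sufficiency}
\label{sec:suff}

Assume G1--G4.  We verify \eqref{eq:local} for $X\in V_v$ and $Y\in V_{v'}$.

Suppose first that $u\ge3$.  Then $O_k<2^{24}$.  For $k=2$ this is part of
G3.  For $k>2$ we have $m\ge2$, and L2(c) gives
$O_k\le O_{2m}\le3O_m\le uO_m$.  By L2(b), no raw addition rounds, so $X$
and $Y$ are sums of at most $m$ members.  By L2(b) and G3, $uX$ and $uY$ are
short.  By L4(b) and G4, $\lambda|X|$ and $\lambda|Y|$ are at most
$\lambda Cm<2^{128}$.  Thus $\lambda X$ and $\lambda Y$ are binary32
numbers, and both sides of \eqref{eq:local} equal
$\fl(\lambda X+\lambda Y)$.

Now suppose that $u=1$, and put $T=2^{128-E}$.  This is an integer, and G4
says $K_\rho<T$.  If $|X|,|Y|<T$, then L3 makes the left side of
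\eqref{eq:local} equal to $\fl((X+Y)2^E)$.  By L3 again, this equals
$\fl(\RN(X+Y)2^E)$, whether or not the sum rounds or overflows.

Otherwise we may assume $X\ge T$ by symmetry.  Then $M_v>K_\rho$, so
\eqref{eq:K} forces $2^{25}M_{v'}-1\le K_\rho<T$.  Hence $|Y|\le2^{-25}T$,
and the left side of \eqref{eq:local} is $+\infty$.  The number $T-2^{-25}T$
is halfway between $T$ and the preceding short number, and the tie goes to
$T$.  So $\RN(X+Y)\ge T$, and the right side is $+\infty$ too.\qed

\subsection{The underflow bound}
\label{sec:under}

From here through Section~\ref{sec:over}, the pair is $\simeq$-legal and
$w\ne0$.  In particular $w$ is finite and \eqref{eq:local} holds.

For $0\le j\le f$, let $y_j=\fl(2^j\lambda)$.  These values are finite,
because $y_f=w$.  By L1(a), we may take $X=Y=2^j$ in \eqref{eq:local} for
$j<f$.  Doubling is exact when its result is finite, so $y_{j+1}=2y_j$.
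Therefore $w=2^fy_0$, that is, $\fl(\lambda)=\lambda$.  This is G2.\qed

\subsection{Sharpness for $u\ge3$}
\label{sec:prec}

We prove G3 and G4 in three steps.

\paragraph{Step 1: $uO_m<2^{24}$.}
Suppose not.  We find the first odd sum whose scaled value is not
representable, and then cancel enough of it to expose the error.

Let $Z=\min(2^{24},2^{128-E})$, so that $u<Z$ by G2.  Let $\cS$ be the set
of odd sums of $m$ nonnegative members of $\cN$, and let $X$ be the least
element of $\cS$ with $uX\ge Z$.  It exists because $O_m\in\cS$, and
$X\ge3$.  We claim that there are $X^-\in\cS$ and $Y\in\cN$ with
\begin{equation}
  X/3\le X^-<X,\qquad 0<Y<X,\qquad X-Y\le X^- .
  \label{eq:step}
\end{equation}
Write $X$ as such a sum, with largest term $n$.  If $n\ge3$, use L1(b) and
take $X^-=X-n+n'$ and $Y=n''$.  Then $X^-\ge X-2n/3$, which is at least both
$X/3$ and $X-Y$.  If $n\le2$, replace one term $2$, or two terms $1$, by
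zeros.  This gives $X^-=X-2$, and we take $Y=2$.

Minimality gives $X\le3X^-\le uX^-<Z\le2^{24}$.  So $X$ is a raw value of
the larger child of the root, and $-Y$ is a raw value of the other child.
Put $z=u(X-Y)$.  By \eqref{eq:step}, $0<z<Z$, so the right side of
\eqref{eq:local} for $(X,-Y)$ is the finite value $z2^E$.  Both operands on
the left must then be finite.  By L3 they are $\RN(uX)2^E$ and
$-\RN(uY)2^E$.

The odd part of $Y$ lies in $\cS$ and is smaller than $X$.  By minimality,
$uY$ is short.  On the other hand, $uX$ is not short.  If it were, it would
be below $2^{24}$, being odd, and below $2^{128-E}$, its scaled value being
finite.  That would contradict $uX\ge Z$.  So the left side is $\fl(z'2^E)$
for the integer
\[
  z'=\RN(uX)-uY\ne z .
\]
Both $z-1$ and $z+1$ are short, so monotonicity gives $\RN(z')\ne z$.  This
contradicts \eqref{eq:local}.

\paragraph{Step 2: G4.}
By Step~1 and L2(b), $jC$ and $ujC$ are short for $0\le j\le m$, and so
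$K_\rho=Cm$.  If G4 fails, let $j\le m$ be least with
$\lambda jC\ge2^{128}$.  Take $X=jC$ at the larger child of the root and
$Y=-C$ at the other.  The left side of \eqref{eq:local} is $+\infty$ or NaN,
while the right side is the finite value $\lambda(j-1)C$.

\paragraph{Step 3: $O_2<2^{24}$.}
Suppose not.  By L1(c), $\cN$ has a member $X\in\{2^{24},9\cdot2^{21}\}$.
Steps~1 and~2 show that $\lambda n$ is a finite binary32 number for every
$n\in\cN$.  So for $Y\in\cN$, the left side of \eqref{eq:local} is
$\fl((uX+uY)2^E)$.  The short number $uX$ is not a power of two.  Hence it
is a multiple of the power of two $U$ defined by $2^{23}U<uX<2^{24}U$.  Note
that $U\ne2u$.

If $U<2u$, take $Y=1$.  Then $\RN(X+1)=X$, but $\RN(uX+u)>uX$.  This
contradicts \eqref{eq:local}.

If $U>2u$, then $X>2^{24}$, so $X=9\cdot2^{21}$ and $4U/9<u<U/2$.  Since
$\RN(X-3)=\RN(X-4)=X-4$, the right side of \eqref{eq:local} is the same for
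$Y=-3$ and $Y=-4$.  The two left sides are finite, and we show that they
differ.  The number $uX-2U$ is short and at least $(2^{23}-1)U$, so the next
short number is at least $U/2$ above it.  As $uX-4u$ exceeds it by less than
$2U/9$, we get $\RN(uX-4u)=uX-2U$.  But $uX-3u>uX-3U/2$ is strictly closer
to the short number $uX-U$ than to $uX-2U$, so it rounds elsewhere.  This
again contradicts \eqref{eq:local}.\qed

\subsection{Sharpness for $u=1$}
\label{sec:over}

Here G3 is automatic.  Suppose that G4 fails, so that
$T=2^{128-E}\le K_\rho$.  By \eqref{eq:K}, some siblings $v,v'$ have
\[
  M_v\ge T,\qquad M_{v'}>h/2,\qquad\text{where }h=2^{-24}T .
\]
It suffices to find $X\in V_v$ and $Y\in V_{v'}$ with $X\ge T$ and
$\RN(X+Y)<T$.  The left side of \eqref{eq:local} is then $+\infty$ or NaN,
and the right side is neither.  If $T\le C$, take $X=C$ and $Y=-C$.

Let $T>C$.  We first find $X\in V_v$ with
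\begin{equation}
  T\le X\le\RN\big(T+\max(\gamma,h)\big).
  \label{eq:near}
\end{equation}
The subtree at $v$ has a node whose children satisfy $M_r\le M_\ell<T$ and
$\RN(M_\ell+M_r)\ge T$.  Then $T/2\le M_\ell<T$, so $M_\ell$ and
$z=T-M_\ell$ are multiples of $h$.  If $z>M_r$, then $\RN(M_\ell+M_r)=T$,
and we take $X=T$.  Otherwise L5 gives $y\in V_r$ with
$z\le y\le z+\max(\gamma,h)$, and $X=\RN(M_\ell+y)$ satisfies
\eqref{eq:near}.

Take $Y=-M_{v'}$.  The short numbers adjacent to $T$ are $T-h$ and $T+2h$.
If $\gamma\le h$, the tie $T+h$ rounds to $T$, so $X=T$ and $X+Y<T-h/2$.  If
$\gamma\ge2h$, then $T+\gamma$ is a multiple of $2h$ below $2T$ and is
short, so
\[
  X+Y\le T+\gamma-C<T-\gamma/2\le T-h .
\]
In both cases $\RN(X+Y)<T$.\qed

\subsection{Signed zeros}
\label{sec:zeros}

Assume G1--G4.  We already have $\rD\simeq\rH$, and we upgrade it to
$\equiv$ by adapting an argument of~\cite{source}.  By
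Theorem~\ref{thm:local} and G2, either form holds a zero at $v$ exactly when
$R_v=0$.  The signs of these zeros agree by induction.  At a leaf, both are
the product of the element signs.  At an internal node with $R_v=0$, either
both children are zero in both forms, with matching signs, or both forms
cancel two nonzero values and obtain $+0$.  Multiplying by $w>0$ keeps the
sign, so the pair is $\equiv$-legal.

Finally let $w=0$.  The hoisted form always returns a zero.  If G1 holds,
every direct lane is a zero as well, so the pair is $\simeq$-legal.  It is
not $\equiv$-legal: with $n_1=1$, $n_2=-2$, and $(+0,+0)$ in all other
lanes, $\rD=+0$ and $\rH=-0$.  This completes the proof of
Theorem~\ref{thm:main}.\qed

\subsection{Revisiting the example}

In Section~\ref{sec:intro}, $u=8287$.  The left fold has $m=15$ and
$O_{15}=2025$, and
\[
  8285\cdot2025=16\,777\,125<2^{24}<16\,781\,175=8287\cdot2025 .
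\]
So G3 holds exactly for odd $u\le8285$.  The balanced tree has $O_8=1017$
and admits odd $u\le16\,495$.  Clauses G2 and G4 are far from their limits,
and Proposition~\ref{prop:lane} below supplies G1.

\section{Evaluating the Guard for Specific Formats}
\label{sec:formats}

\subsection{Exact scale products}

Let $a_{\max}$ and $b_{\max}$ be the largest elements of the two formats.

\begin{proposition}
\label{prop:lane}
Assume G2--G4.  Suppose that $w=s_As_B$ exactly and that $s_A2^{-f_A}$ and
$s_B2^{-f_B}$ are binary32 numbers.  Then G1 is equivalent to the caps
\begin{equation}
  s_Aa_{\max}<2^{128},\qquad s_Bb_{\max}<2^{128}.
  \label{eq:caps}
\end{equation}
\end{proposition}

\begin{proof}
If a cap fails, pairing the largest element with zero gives NaN on the left
of G1 and zero on the right.  Suppose the caps hold.  Each $s_Aa$ is an
integer multiple of $2^{-149}$, and that integer has odd part at most
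$uO_1$.  This is below $2^{24}$, by G3 if $u\ge3$ and by L1(a) if $u=1$.  So
$s_Aa$ is computed exactly, and likewise $s_Bb$.  Both sides of G1 then
round the same real number.\qed
\end{proof}

Legality does not require an exact scale product.  For E2M1 operands with
$s_A=1+2^{-20}$ and $s_B=1-2^{-20}$, each lane rounds $ab(1-2^{-40})$ to
$ab$, and $w=1$.  This pair satisfies G1--G4 for every tree in our range.

\subsection{Power-of-two scales}

\begin{corollary}[Exact band]
\label{cor:e8m0}
Under the assumptions of Theorem~\ref{thm:main}, a pair of E8M0 scales with
$s_As_B=2^t$ is $\equiv$-legal if and only if it satisfies \eqref{eq:caps}
and
\begin{equation}
  f-149\le t\le127+f-\lfloor\log_2K_\rho\rfloor .
  \label{eq:band}
\end{equation}
The further $\simeq$-legal pairs are exactly those with
$C2^{t-f}\le2^{-150}$.
\end{corollary}

\begin{proof}
Clause G2 implies $w=2^t$.  So does \eqref{eq:band}, because
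$K_\rho\ge C\ge2^f$.  When $w=2^t$, the two inequalities in \eqref{eq:band}
are G2 and G4, and $u=1$ gives G3.  Since $s_A2^{-f_A}$ and $s_B2^{-f_B}$
are at least $2^{-143}$, Proposition~\ref{prop:lane} turns G1 into
\eqref{eq:caps}.

Next, $w=0$ exactly when $t\le-150$.  Both scales are then at most
$2^{-23}$, so all scaled elements are exact.  Clause G1 says that the
largest lane, $\fl(C2^{t-f})$, is zero.  This is the stated inequality,
which itself implies $t\le-150$.\qed
\end{proof}

For MXFP4 with $144k\le2^{24}$, L4 gives $K_\rho=144m$, and the condition is
\eqref{eq:old}.  The upper endpoint of~\cite{source} is therefore sharp for
every such tree, in agreement with the 26 solver results reported there.  In
this special case the witness is simple: put $\lceil2^{130-t}/144\rceil$
lanes $(6,6)$ under the larger child of the root, one lane $(-6,6)$ under
the other, and zeros elsewhere.  Under $\simeq$, the pairs with $t\le-156$
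are legal as well.  Table~\ref{tab:guards} lists the constants for all six
formats.

\begin{table}[t]
  \centering
  \caption{Constants of the weakest guard at $k=32$, with both operands in
  the same format.  The code cap and the bounds on $t$ are for E8M0 scales.
  The last two columns give the largest odd $u$ allowed by G3.  A fold has
  $m=31$ and a balanced tree has $m=16$.}
  \label{tab:guards}
  \setlength{\tabcolsep}{5pt}
  \begin{tabular}{@{}lcccccc@{}}
    \toprule
    & & & \multicolumn{2}{c}{Largest $t$} & \multicolumn{2}{c}{Largest $u$}\\
    Elements & Code cap & Least $t$ & fold & balanced & fold & balanced \\
    \midrule
    E2M1 & 252 & $-147$ & 117 & 118 & 3875 & 7735 \\
    E2M3 & 252 & $-143$ & 117 & 118 & 155  & 309 \\
    E3M2 & 250 & $-141$ & 113 & 114 & 1    & 5 \\
    E4M3 & 246 & $-131$ & 105 & 106 & 1    & 1 \\
    E5M2 & 239 & $-117$ & 91  & 92  & 1    & 1 \\
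    INT8 & 254 & $-137$ & 121 & 122 & 33   & 65 \\
    \bottomrule
  \end{tabular}
\end{table}

For very long blocks, $K_\rho$ cannot be replaced by $Cm$.  Join a perfect
tree of $2^{26}$ MXFP4 lanes to one more lane.  Then
$K_\rho=144\cdot2^{25}=Cm/2$, so the true endpoint is $97$, whereas the
expression in \eqref{eq:old} gives $96$.  At $t=97$ the large subtree can
overflow, but the last lane cannot bring the hoisted result back into range.

\subsection{NVFP4}
\label{sec:nvfp4}

NVFP4 has sixteen E2M1 elements per block, an E4M3 block scale, and a
binary32 tensor scale.  If each operand's two scales are first merged into
one positive finite binary32 number, Theorem~\ref{thm:main} decides the
rewrite.  For $m\le15$, clause G3 reads
\[
  u\,(144m-135)<2^{24}.
\]
Every 16-lane tree has $m\ge8$.  So no choice of tree makes the rewrite
legal when the significand of $w$ has odd part above $16\,495$.

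With positive E4M3 scales alone, the rewrite was known to be legal for
$k\le16$~\cite[Appendix~A]{source}.  For these scales the product is exact,
G2 and \eqref{eq:caps} hold, and the largest $u$ is $225$.  The inequality
$225(144m-135)<2^{24}$ holds exactly for $m\le518$, and G4 holds in that
range.  Hence all such pairs are legal if and only if $m\le518$.

\section{Using the Guard in a Compiler}

\subsection{The rewrite rule}

Theorem~\ref{thm:main} justifies the rule
\[
  \frac{\mathrm{G1}\qquad\mathrm{G2}\qquad\mathrm{G3}\qquad\mathrm{G4}}
       {\rD\ \leftrightsquigarrow\ \rH}
\]
and shows that no bit-preserving rule that inspects only the scales can fire
more often.  The constants $m$ and $K_\rho$ take one pass over the tree, and
L2(a) gives $O_m$.  Clauses G2--G4 then need a fixed number of integer
operations on the encoding of $w$.  Under the hypotheses of
Proposition~\ref{prop:lane}, G1 is two comparisons.  In other cases it can
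be checked over the pairs of nonnegative elements, of which E2M1 has 64.

\subsection{Flush-to-zero}
\label{sec:ftz}

\begin{corollary}
Change the model so that every subnormal result is replaced by a zero of the
same sign, and let both scales be normal.  Then Theorem~\ref{thm:main} holds
with $w$ and G1 evaluated in this arithmetic, and with G2 requiring
$\lambda$ to be normal.
\end{corollary}

\begin{proof}
L3 remains true when $z=0$ or $|z|2^E\ge2^{-126}$.  This covers the unscaled
reduction.  No node holds a subnormal, so adding zero changes no value up to
$\simeq$, and Theorem~\ref{thm:local} holds.  Section~\ref{sec:under} again
gives $\fl(\lambda)=\lambda\ne0$, which now means that $\lambda$ is normal.
Every other use of L3 has $z=0$ or $|z|\ge u$, except possibly for the
integer $z'$ in Step~1 of Section~\ref{sec:prec}.  If that result is
flushed, it still differs from the nonzero value $z2^E$.  The remaining
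steps are unchanged.\qed
\end{proof}

\section{Related Work}

\paragraph{Scale placement.}
The closest work is Vinayakumar's~\cite{source}.  We take from it the
problem, the two programs, the integer coefficients, and the observation
that overflow below the root limits the band.  Our doubling argument in
Section~\ref{sec:under} extends its two-lane underflow witness.  That paper
decides the legality of a given MXFP4 band through linear integer
arithmetic.  Corollary~\ref{cor:e8m0} answers all such queries directly,
although the encoding remains useful when the elements are constrained too.
ScaleShift~\cite{scaleshift} moves NVFP4 block scales across matrix products
to accelerate attention, on the basis of the identity over the reals.

\paragraph{Power-of-two scaling.}
It is classical that rounding commutes with powers of two away from the
range limits, and that an addition with a subnormal result is
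exact~\cite{hauser,muller}.  L3 combines these facts, and L4 uses the
standard bound of an addition's error by either operand.  Chen~\cite{chen}
reports that power-of-two scales restore bitwise agreement between INT8
kernels that apply scales after an exact integer accumulation.  We compare
scaling before and after a rounded accumulation, and determine which other
scales are legal.

\paragraph{Exact accumulation.}
Bounding a common-unit integer so that no addition rounds is the idea behind
the error-free products of Ozaki et al.~\cite{ozaki}.
CertiSum~\cite{certisum} checks such a sufficient bound at run time for
MXFP4, and \cite[Appendix~A]{source} applies one to E4M3 scales.  Our
sufficiency proof for $u\ge3$ is an argument of this kind, applied to odd
parts.  The new part is its converse in Section~\ref{sec:prec}: beyond the
bound, the rounding errors of the two forms never coincide on all blocks.

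\paragraph{Verifying floating-point optimizations.}
LifeJacket~\cite{lifejacket} and Alive2~\cite{alive2} use SMT solvers to
check a given transformation.  They handle far more general programs.  We
treat one family of rewrites and obtain its weakest precondition on the
scales, uniformly in the format and the tree.

\section{Limitations}

The guard is weakest among conditions on the scales alone.  Knowledge of the
elements can justify further rewrites.  We do not treat infinite or NaN
elements, the INT8 value $-2$, directed rounding, fused multiply-add,
accumulators other than binary32, or the multi-term adders of tensor cores.
Both forms must use the same tree.  For NVFP4 we assume merged scales, and
moving only the tensor scale out of a sum over several blocks is a different
rewrite.  For general scales, G1 remains a finite test over element pairs.
The proofs are not mechanized.  The tables were calculated from the
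formulas, and we report no implementation or experiments.

\section{Conclusion}

In the binary32 model studied here, scale hoisting preserves the result bit
for bit on all blocks exactly when it does so on a single lane and the
combined scale meets three explicit bounds.  The tree affects those bounds
only through $m$ and $K_\rho$.  This makes the MXFP4 safe band an exact
characterization, and extends it to elements whose sums round and to scales
that are not powers of two.

\begin{thebibliography}{11}

\bibitem{scaleshift}
An, B., Son, D., Kim, J.J.: ScaleShift: Shifting block scales to accelerate
decode attention on NVFP4 KV caches. arXiv:2612.20134 (2026)

\bibitem{chen}
Chen, T.R.: The integer alibi: Localizing cross-kernel divergence in
INT8-quantized LLM inference. arXiv:2608.13756 (2026); see also
arXiv:2609.00363

\bibitem{hauser}
Hauser, J.R.: Handling floating-point exceptions in numeric programs. ACM
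Trans. Program. Lang. Syst. \textbf{18}(2), 139--174 (1996)

\bibitem{ieee}
IEEE Standard for Floating-Point Arithmetic. IEEE Std 754-2019 (2019)

\bibitem{alive2}
Lopes, N.P., Lee, J., Hur, C.K., Liu, Z., Regehr, J.: Alive2: Bounded
translation validation for LLVM. In: PLDI (2021)

\bibitem{muller}
Muller, J.M., et al.: Handbook of Floating-Point Arithmetic, 2nd edn.
Birkh\"auser (2018)

\bibitem{lifejacket}
N\"otzli, A., Brown, F.: LifeJacket: Verifying precise floating-point
optimizations in LLVM. In: SOAP (2016)

\bibitem{ocp}
Open Compute Project: OCP Microscaling Formats (MX) Specification,
version 1.0 (2023)

\bibitem{ozaki}
Ozaki, K., Ogita, T., Oishi, S., Rump, S.M.: Error-free transformations of
matrix multiplication by using fast routines of matrix multiplication and
its applications. Numer. Algorithms \textbf{59}(1), 95--118 (2012)

\bibitem{certisum}
Rhyner, S., Gao, Y., de Lasa, S., Durvasula, S., Vijaykumar, N.: CertiSum:
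Bitwise-identical MXFP4 training across platforms and parallelism layouts.
arXiv:2611.21584 (2026)

\bibitem{source}
Vinayakumar, S.: Deciding scale placement in MXFP4 dot products with integer
arithmetic. arXiv:2610.29445 (2026)

\end{thebibliography}
\end{document}
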